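# When Is a Time Series with Latent Memory and Random Lags Stationary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini, Kannan, Zhang and Poovendran introduced a linear model in which each observed series reads its latent memory after an independent random lag. Their estimator presupposes a stationary regime. We ask which coefficients admit one.

The answer depends on the signs of the feedback cycles. If no cycle is negative, a single spectral inequality decides stationarity for all lag laws. If some cycle is negative and the graph is strongly connected, then no amount of instability robustly excludes stationarity. Once the lags have a sufficient finite range, arbitrarily small changes of diagonal coefficients make the model stationary. This holds in every dimension and for arbitrarily large gains. On explicit boxes of parameters, the stationary systems form an open dense set whose complement has positive Lebesgue measure, and nearly full measure when nonzero lags are rare. In particular, no finite combination of polynomial inequalities describes the stationarity region.

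## I. Introduction

Learning from a single trajectory usually relies on stationarity. For a vector autoregression, it is decided by the roots of a polynomial. The model of [1] adds latent memories that are read through random lags. Its covariance equations use stationarity, and its simulated matrices are rescaled to be stable, but no criterion is given.

One might expect the stationarity region to be a mild deformation of the region for a fixed lag. We show that it can be topologically very different. Our contributions are as follows.

1. We prove that every strongly connected system with a negative feedback cycle is a limit of systems that are stationary under i.i.d. lags. The lag probabilities need no tuning. Under explicit nondegeneracy conditions, one finite lag range serves for a whole compact set of systems and for all perturbation sizes.
2. We prove that the nonstationary systems nevertheless occupy positive measure, both for uniform lags and for rare lags.
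3. In the sparse setting simulated in [1], we show that the sign pattern of the latent graph, which is the object estimated there, determines whether this phenomenon occurs.

To see the mechanism, consider the scalar recursion
$$z_{t+1}=-\tfrac23 z_t+\tfrac83 z_{t-\Theta_t}+\text{noise}.$$
The coefficients sum to $2$, so it is explosive for every fixed lag. Yet the lags $0,0,2$ send the noiseless trajectory through $1,2,4,0$, and further zero lags erase its memory. If lags $0$ and $2$ both have positive probability, this happens infinitely often, and a stationary solution exists. The example looks like a numerical accident. Our main theorem says that such accidents are dense.

Section II reviews earlier work, Section III sets up the problem, and Section IV derives the equations of the feedback loop. Section V states the results, Section VI gives examples, and Section VII concludes. The two main proofs are in the Appendix.

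## II. Related Work

Bougerol and Picard [2] showed that stationarity of an irreducible random affine recursion is equivalent to negativity of a Lyapunov exponent. Mean-square stability, a stronger property, has an algebraic test [3]. Lale et al. [4] study it for randomly asynchronous systems. Stability under all bounded delays goes back to Chazan and Miranker [5], with related conditions for stochastic delays in [6] and for nonnegative systems in [7]. Lemma 3 below is of this classical kind. It is also known that a designed time-varying delay can stabilize a system [8]. Under i.i.d. lags, however, a long designed schedule has exponentially small probability, so a stabilizing schedule does not by itself give stationarity.

A vanishing product of random matrices forces their Lyapunov exponent to be $-\infty$, a fact used in [9]. The closest result to ours that we know is by Duarte, Durães, Graxinha and Klein [10]. They consider tuples of $2\times2$ matrices with nonnegative determinants, containing both a singular and an invertible member. They prove that such a tuple either has a dominated splitting or is a limit of tuples with exponent $-\infty$, and that the exponent is finite almost everywhere.

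Our dichotomy is in the same spirit, but holds in every dimension and within a constrained family. With maximal lag $m$, the model has $(m+1)^p$ transition matrices of size $(m+2)p$. They share the same coefficients, and we perturb only $p$ or $2p$ numbers. The main new step is Lemma 7: lag sequences can approximate any linear map, together with any first-order dependence on these numbers.

We borrow three ideas. The use of complex eigenvalues at every index comes from Bonatti, Díaz and Pujals [11]. Bounding Lyapunov exponents from below by subharmonicity is Herman's method [12]. The finiteness of the map from a diagonal to a spectrum is familiar from inverse eigenvalue problems [13].

## III. Model and Problem Setup

The model of [1] is
$$z_t=Az_{t-1}+Bx_{t-1}+v_t,\qquad x_t=z_{t-\Theta_t}+Dx_{t-1}+w_t. \tag{1}$$
Here $z_t,x_t\in\mathbb R^p$, and coordinate $i$ of $z_{t-\Theta_t}$ is $z_{t-\Theta_t(i)}(i)$. The lags are independent over times and coordinates, with common law $q$ on $\{0,\dots,m\}$. The noises are independent centered Gaussian white noises with positive definite covariances, independent of the lags.

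Let $\rho$ denote the spectral radius. A *system* is a triple $(A,B,D)$ with $\rho(A)<1$ and $\rho(D)<1$. The feedback matrix $B$ can be arbitrarily large.

The state $s_t=(z_t,\dots,z_{t-m},x_t)$ satisfies $s_t=F(\Theta_t)s_{t-1}+\eta_t$, where the pairs $(F(\Theta_t),\eta_t)$ are i.i.d. A system is *stationary under $q$* if this recursion has a strictly stationary solution in which $s_t$ is independent of later lags and noises. Its Lyapunov exponent is
$$\lambda_q=\inf_n\frac1n\,\mathbb E\log\|F(\Theta_n)\cdots F(\Theta_1)\|\in[-\infty,\infty). \tag{2}$$

**Lemma 1.** *A system is stationary under $q$ if and only if $\lambda_q<0$. The set of such systems is open.*

*Proof.* By [2], the equivalence holds for i.i.d. affine recursions with finite $\log^+$ moments and no proper invariant affine subspace. No such subspace exists here, since $s_{m+1}$ has a density for every $s_0$. By (2), $\lambda_q$ is upper semicontinuous. ∎

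A *word* is a finite sequence of lag vectors. It is a *reset* if the corresponding product of matrices $F$ is zero. A reset of positive probability gives $\lambda_q=-\infty$. We say that $q$ *covers* $m_0$ if $q_0,\dots,q_{m_0}>0$.

## IV. System Equations

By Lemma 1 we may remove the noise. Write $u_t=z_{t-\Theta_t}$ and
$$G_k=\sum_{l=0}^{k-1}A^{k-1-l}BD^l,\qquad k\ge1.$$

**Lemma 2.** *For $t\ge1$,*
$$z_t=A^tz_0+G_tx_0+\sum_{k=1}^{t-1}G_ku_{t-k}. \tag{3}$$
*If $B$ is invertible and $\tilde D=BDB^{-1}$, then*
$$z_{t+1}=(A+\tilde D)z_t-\tilde DAz_{t-1}+Bu_t. \tag{4}$$
*If, in addition, $A$ and $D$ are not both nilpotent, then infinitely many $G_k$ are nonzero.*

*Proof.* Iterating (1) gives (3). Substituting $x_{t-1}=B^{-1}(z_t-Az_{t-1})$ gives (4). Finally,
$$\sum_kG_k\zeta^k=\zeta(I-A\zeta)^{-1}B(I-D\zeta)^{-1},$$
and the determinant of this matrix is a polynomial only if $A$ and $D$ are nilpotent. ∎

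The *loop graph* has vertices $1,\dots,p$. It has an edge from $i$ to $j$ of weight $G_k(i,j)$ for each $k$ at which this entry is nonzero. Loops and parallel edges are allowed. The weight $g(\omega)$ of a walk $\omega$ is the product of its edge weights, and a cycle is *negative* if its weight is negative. With entrywise absolute values, put
$$\bar G=\sum_k|G_k|,\qquad \gamma=\rho(\bar G).$$

**Lemma 3.** *Suppose the loop graph is strongly connected.*

*(a) If $\gamma<1$, the system is stationary under every $q$.*

*(b) If $\gamma\ge1$ and no cycle is negative, it is stationary under no $q$.*

*(c) If $\det((I-A)(I-D)-B)=0$, it is stationary under no $q$.*

*Proof.* Let $\nu>0$ satisfy $\bar G\nu=\gamma\nu$.

(a) Choose $\alpha<1$ so close to $1$ that $A^t,G_t=O(\alpha^t)$ and $\sum_k\alpha^{-k-m}|G_k|\nu\le\frac{1+\gamma}2\nu$. Induction in (3) gives $|z_t|\le C\alpha^t\|s_0\|\nu$ for all lag sequences.

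(b) All walks from $1$ to a given vertex have the same sign. Changing the signs of coordinates therefore makes every $G_k$ nonnegative. Start from $x_0=(I-D)^{-1}\nu$ and $z_0=\dots=z_{-m}=\gamma\nu$. By induction,
$$z_t=\gamma\nu+\sum_{k<t}G_k(u_{t-k}-\nu)\ge\gamma\nu,$$
so $\lambda_q\ge0$.

(c) Some $y\ne0$ satisfies $\sum_kG_ky=y$. Then $z_t=y$, $x_t=(I-D)^{-1}y$ is a solution for all lags. ∎

## V. Main Results

### A. Density of Stationary Systems

**Definition 1.** A system is *frustrated* if its loop graph is strongly connected, some cycle is negative, and $\gamma>1$.

**Definition 2.** A system is *regular* if $B$ is invertible with nonzero diagonal entries, $A$ and $D$ are not both nilpotent, and $\det((I-A)(I-D)-B)\ne0$.

Both conditions are open. Any system becomes regular after a suitable arbitrarily small change of the diagonals of $B$ and $D$.

**Theorem 1.** *For every compact set $\mathcal K$ of regular frustrated systems there is an integer $m_0$ with the following property. For each $(A,B,D)\in\mathcal K$ and each $\varepsilon>0$, there are diagonal matrices $\Delta_B,\Delta_D$ of norm less than $\varepsilon$ such that*
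$$\lambda_q(A,B+\Delta_B,D+\Delta_D)=-\infty$$
*for every $q$ that covers $m_0$. If $D=0$, one can take $\Delta_D=0$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Consider a system with a strongly connected loop graph. If no cycle is negative and $\gamma\ge1$, no lag law makes it stationary. Otherwise it is a limit of systems, each of which is stationary under all lag laws covering a sufficiently large range.*

*Proof.* The first claim is Lemma 3(b). If $\gamma\le1$, shrink $B$ slightly and use Lemma 3(a). In the remaining case the system is frustrated. Make it regular and apply Theorem 1. ∎

### B. Measure of the Nonstationary Systems

We now take $D=0$ and $B=\operatorname{diag}(b)$, as in the simulations of [1]. Fix $A$ with $\rho(A)<1$, and let $\lambda_q(\tau,b)$ be the exponent (2) of $(\tau A,\operatorname{diag}(b),0)$. A *box* is a product of nondegenerate compact intervals.

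**Theorem 2.** *(a) Fix $m$. As $q_0\to1$,*
$$\lambda_q(\tau,b)\to\log\rho(\tau A+\operatorname{diag}(b))$$
*in Lebesgue measure on bounded subsets of $\mathbb R^{1+p}$.*

*(b) For every box $\mathcal B\subset(1,\infty)^p$ there are $\delta\in(0,1)$ and $m_1$ with the following property. If $q$ is uniform on $\{0,\dots,m\}$, $m\ge m_1$ and $b\in\mathcal B$, then $\lambda_q(\tau,b)>0$ for a set of $\tau\in[\delta,1]$ of positive measure.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *Let $D=0$ and let $B$ be positive diagonal. Suppose that $0<\rho(A)<1$ and that the signed graph of $A$, including its loops, is strongly connected.*

*(i) If this graph has no negative cycle, then under every $q$ the system is stationary exactly when $\rho(A+B)<1$.*

*(ii) If it has a negative cycle, take any box $\mathcal B\subset(1+\|A\|_2,\infty)^p$. There are $\delta\in(0,1)$ and $m_0$ such that the following hold for $(\tau,b)$ in $\mathcal K=[\delta,1]\times\mathcal B$.*

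- *Every system is explosive for every fixed lag vector.*
- *For every $q$ covering $m_0$, the stationary systems are open and dense in $\mathcal K$.*
- *For uniform lags with $m\ge m_0$, their complement has positive measure. Hence the stationarity region is not semialgebraic.*
- *For fixed $m$, the measure of the stationary systems tends to zero as $q_0\to1$.*

*Proof.* (i) After sign changes, $A\ge0$ and $\bar G=(I-A)^{-1}B$. A Perron vector $y>0$ of $A+B$ satisfies
$$\bar Gy-y=(\rho(A+B)-1)(I-A)^{-1}y.$$
So $\gamma<1$ exactly when $\rho(A+B)<1$, and Lemma 3 applies.

(ii) We have $G_1=B$ and $G_2=\tau AB$, so all systems in $\mathcal K$ are frustrated. Since $\min_ib_i>\|I-\tau A\zeta\|_2$ for $|\zeta|=1$, they are regular. The same inequality and the argument principle show that
$$\det\big(I-\tau A\zeta-\operatorname{diag}(b_i\zeta^{1+\theta_i})\big)$$
has a zero in the open unit disc for every fixed lag vector $\theta$. This proves the first claim. The others follow from Lemma 1 and Theorems 1 and 2, since a nowhere dense semialgebraic set has measure zero. ∎

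## VI. Examples

*One sign decides.* Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. With $c=3^{1/6}$, take $A=\frac c2J$, $B=\frac{\sqrt3c}2I$ and $D=0$. Then $\rho(A+B)=c>1$. Since $(A+B)^3=\sqrt3J$, we have $A(A+B)^3+B=0$. The lags $0,0,0,3$ in both coordinates, followed by zeros, thus form a reset. The system is stationary whenever $q_0q_3>0$. If the negative entry of $A$ is made positive, it is stationary under no lag law.

*Some regularity is needed.* The determinant condition excludes the obstruction in Lemma 3(c). For $p=1$, $A=D=0$ and $b<-1$, the system is frustrated, but (8) below gives $\lambda_q>0$ for every $q$. So the last assertion of Theorem 1 fails without the non-nilpotency condition.

*Stationarity need not give covariances.* Let $\bar F=\mathbb EF(\Theta_1)$. If a stationary solution is integrable, then $\mathbb E[s_n\mid s_0]=\bar F^ns_0$ is bounded in $L^1$. Since $s_0$ has a density, this forces $\rho(\bar F)\le1$. The scalar example of Section I has $\rho(\bar F)>1$ for every $q$. Its stationary solution therefore has no mean, although the noise is Gaussian, and the covariance equations of [1] do not apply to it.

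## VII. Conclusion

For strongly connected systems with sufficiently long random lags, the only obstruction to stationarity that survives small perturbations is purely positive feedback of excessive gain. With a negative cycle, the topological and the measure-theoretic notions of a typical system can give opposite answers. Several questions remain.

- Our proof gives no useful bound on $m_0$, and the resets it constructs may be extremely rare. It would be useful to know how long the approach to stationarity takes.
- For long uniform lags we proved that the nonstationary set has positive measure, but we did not determine that measure.
- We assumed that $A$ and $D$ are stable. Without this, further obstructions are to be expected.

## References

[1] H. Hosseini, S. Kannan, B. Zhang and R. Poovendran, "Learning temporal dependence from time-series data with latent variables," arXiv:1608.07636, 2016.

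[2] P. Bougerol and N. Picard, "Strict stationarity of generalized autoregressive processes," *Ann. Probab.*, vol. 20, 1992.

[3] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[4] S. Lale, O. Teke, B. Hassibi and A. Anandkumar, "Stability and identification of random asynchronous linear time-invariant systems," arXiv:2012.04160.

[5] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[6] C. Carter, J. Murri, D. Reber and B. Webb, "Stability of stochastically switched and stochastically time-delayed systems," arXiv:2012.06924.

[7] W. M. Haddad and V. Chellaboina, "Stability theory for nonnegative and compartmental dynamical systems with time delay," *Systems Control Lett.*, vol. 51, 2004.

[8] W. Michiels, V. Van Assche and S.-I. Niculescu, "Stabilization of time-delay systems with a controlled time-varying delay and applications," *IEEE Trans. Automat. Control*, vol. 50, 2005.

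[9] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

[10] P. Duarte, M. Durães, T. Graxinha and S. Klein, "Random 2D linear cocycles I: dichotomic behavior," arXiv:2503.21050.

[11] C. Bonatti, L. J. Díaz and E. R. Pujals, "A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources," *Ann. of Math.*, vol. 158, 2003.

[12] M. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

[13] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

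## Appendix A: Proof of Theorem 1

Fix a regular frustrated system. In general, let $r=2$ and let $\xi\in\mathbb R^{2p}$ list the perturbations of the diagonals of $B$ and $D$. For the assertion about $D=0$, let $r=1$ and let $\xi\in\mathbb R^p$ perturb only the diagonal of $B$. In both cases (4) has order $r$, and there are $d=rp$ parameters.

For $h\ge r$, treat $(z_1,z_0,\dots,z_{2-h})$ as a free vector in $\mathbb R^{hp}$ and run (4). A word is *admissible* if it never reads a time before $2-h$. For now, its lags are not otherwise bounded. An admissible word of length at least $h'$ maps the initial vector linearly to the last $h'$ values of $z$. We call it a *program from $h$ to $h'$* and identify it with its matrix, which is analytic in $\xi$. Concatenating programs multiplies their matrices and introduces no larger lags.

We compute over one of two algebras $\mathcal J$. The first is $\mathbb R$, which records values at $\xi=0$. The second is the algebra of *jets*, which records values and first derivatives at $\xi=0$. Along a word, each $z_t(i)$ is a linear form in the initial vector, hence an element of $\mathcal J^{hp}$.

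Let $P_i$ be the set of $y\in\mathcal J^{hp}$ with the following property: for each $\varepsilon>0$, every admissible word has an admissible extension along which some $z_t(i)$, $t\ge2-h$, is within $\varepsilon$ of $y$. The set $P_i$ is closed. It contains the coordinate forms $z_1(i),\dots,z_{2-h}(i)$, which we call *seeds*.

**Lemma 4.** *If $y_{k,j}\in P_j$ is a bounded family, then $\sum_{k,j}G_k(i,j)y_{k,j}\in P_i$.*

*Proof.* Fix a large $n$. Extend the given word until approximations of all $y_{k,j}$ with $k\le n$ have appeared. They can now be read at any later time, separately in each coordinate. Read those with $k=n$ many times, and then those with $k=n-1,\dots,1$ in turn. By (3), the influence of the earlier state decays exponentially. The terms with $k\ge n$ contribute an error that is exponentially small in $n$. Both statements also hold for first derivatives, because the decay is uniform in a complex neighborhood of $\xi=0$. ∎

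For $\mathcal J=\mathbb R$, iteration gives
$$\sum_\omega g(\omega)y_\omega\in P_i. \tag{5}$$
Here $\omega$ ranges over all walks of a given length from $i$, and the $y_\omega$ are bounded, with $y_\omega\in P_j$ when $\omega$ ends at $j$. In particular, $P_i$ contains a translate of $g(\omega)P_j$.

**Lemma 5.** *(a) There are $\kappa<1$ and $C$ such that every walk of length $n$ has $|g(\omega)|\le C(\kappa\gamma)^n$. The sum of $|g(\omega)|$ over such walks from any fixed vertex lies between $\gamma^n/C$ and $C\gamma^n$.*

*(b) For some $N$, there are $N$ distinct closed walks at vertex $1$ that use the same multiset of edges, and whose common weight $g_0$ satisfies $-1<g_0<0$ and $N|g_0|>1$.*

*Proof.* (a) With $\nu$ as in Lemma 3, the numbers $|G_k(i,j)|\nu_j/(\gamma\nu_i)$ sum to one over the edges leaving $i$. There are at least two such edges, by regularity and strong connectivity (by Lemma 2 if $p=1$). Let $\kappa<1$ be the largest of these numbers, and multiply along walks.

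(b) Keep only the edges with $k\le k_0$. For large $k_0$, the matrix $\sum_{k\le k_0}|G_k|$ is primitive, with spectral radius $\gamma_0>\max(1,\kappa\gamma)$. The closed walks of length $n$ at vertex $1$ have total absolute weight of order $\gamma_0^n$, and they use only polynomially many edge multisets. Hence some multiset is shared by $N_n$ walks of weight $g_n$, with $N_n|g_n|\ge\gamma_0^n/\operatorname{poly}(n)\to\infty$. By (a), also $N_n\to\infty$.

There is a closed walk at $1$ of weight $e\in(-1,0)$: use one edge of very small weight, and traverse a negative cycle if needed. Append to each of the $N_n$ walks the least number of copies of it that puts the weight in $(-1,0)$. The resulting weight has modulus at least $e^2\min(1,|g_n|)$. Now take $n$ large. ∎

**Lemma 6.** *For $\mathcal J=\mathbb R$, every $P_i$ contains $0$.*

*Proof.* Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^{hp}$.

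*Step 1: each $P_i$ affinely spans the space.* By (5) and strong connectivity, the span $E$ of $P_i-P_i$ does not depend on $i$. Modulo $E$, each $P_i$ is a single point $y_i$, and Lemma 4 gives $y=(\sum_kG_k)y$. By regularity, $I-\sum_kG_k$ is invertible, so $y=0$. Thus $E$ contains all seeds and is the whole space.

*Step 2: finite nets.* Choose the vertices of a full-dimensional simplex $S$ in $P_1$. Concatenating walks from Lemma 5(b) gives $K$ closed walks of equal length and equal nonzero weight, with $K$ arbitrarily large. Fix all other terms in (5). Then $P_1$ contains a scaled and translated copy of the set of sums of $K$ vertices of $S$. Every point of $KS$ is within a distance independent of $K$ from such a sum.

Consequently, for every $c>0$ and every $j$, the set $P_j$ contains a translate of a finite set $Y$ satisfying
$$R\mathbb B\subset Y+cR\mathbb B\quad\text{for some }R>0. \tag{6}$$

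*Step 3: interior points.* By Lemma 2, some sequence $G_k(i,j)$ has infinitely many nonzero terms. By (4) it obeys a linear recurrence of order at most $2p$. After zero characteristic roots are removed, each sufficiently late term is a fixed linear combination of the next $2p$ terms. So there are $c>0$ and a subsequence $a_1,a_2,\dots$ with $|a_{l+1}|\ge c|a_l|>0$. By (6),
$$a_lR\mathbb B\subset a_lY+a_{l+1}R\mathbb B.$$
Iterating gives $a_1R\mathbb B\subset\sum_la_lY$. By Lemma 4, $P_i$ contains a ball. By (5), every $P_j$ then has nonempty interior $O_j$.

*Step 4: zero lies in the convex hull of each $O_i$.* Lemma 4 also holds for the interiors, as one sees by varying a single term with nonzero coefficient. For a nonzero linear functional $f$, let $\ell_i\in(0,\infty]$ be the diameter of $f(O_i)$. Then $\ell_i\ge\sum_j\bar G(i,j)\ell_j$. If one $\ell_i$ were finite, all would be, and this would imply $\gamma\le1$.

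So $f(O_i)$ is unbounded. There is a negative closed walk at $i$, so $O_i$ contains a translate of a negative multiple of itself. Hence $f(O_i)$ is unbounded in both directions. Thus $O_i$ lies in no half-space, which proves the claim.

*Step 5: conclusion.* For each $j$, choose a finitely supported probability law on $O_j$ with mean zero. Choose $\epsilon>0$ so that the closed $\epsilon$-balls about its atoms lie in $P_j$. Draw the $y_\omega$ in (5) independently from these laws, for walks of length $n$. By Lemma 5(a),
$$\mathbb E\Big\|\sum_\omega g(\omega)y_\omega\Big\|^2=O\Big(\sum_\omega g(\omega)^2\Big)=O(\kappa^n\gamma^{2n}).$$
So some choice gives a sum of norm $o(\gamma^n)$. Moving each $y_\omega$ within its ball shows that $P_i$ contains the ball of radius $\epsilon\sum_\omega|g(\omega)|\ge\epsilon\gamma^n/C$ about that sum. For large $n$, this ball contains $0$. ∎

**Lemma 7.** *For $h,h'\ge r$, the jets of programs from $h$ to $h'$ are dense among all jets of $h'p\times hp$ matrices.*

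*Proof.* By Lemma 6, we can produce a nearly zero value in each coordinate and then read these values for a long time. This gives a program $X$ from $h$ to $h$ with $\|X(0)\|<1$. The jet of $X^n$ tends to zero, and $X^n$ can follow any word. Hence $0\in P_i$ also over the algebra of jets, which we use from now on.

Let $g$ be the jet of the common weight in Lemma 5(b), with value $g_0$. Using zero for all unwanted terms in Lemma 4, we get $g(y_1+\dots+y_N)\in P_1$ whenever all $y_l\in P_1$. Therefore $gP_1\subset P_1$, and $g^n$ times any sum of at most $N^n$ elements of $P_1$ lies in $P_1$.

Since $(g-g_0)^2=0$, we have the identity
$$1=(n+1)(g/g_0)^n-n(g/g_0)^{n+1}.$$
Given a real $c\ne0$, let $n\to\infty$ through the parity for which $c/g_0^n>0$, and set
$$\alpha_n=\lfloor(n+1)c/g_0^n\rfloor,\qquad\beta_n=\lfloor-nc/g_0^{n+1}\rfloor.$$
These are nonnegative integers of size $o(N^n)$. For $y,y'\in P_1$ and large $n$, it follows that
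$$(\alpha_ng^n+\beta_ng^{n+1})(y+y')\in P_1.$$
This expression tends to $c(y+y')$, because $g^n\to0$. So $P_1$ is a real linear subspace.

The set $\mathcal A=\{a\in\mathcal J:aP_1\subset P_1\}$ is thus a subalgebra containing $\mathbb R$. If $a\in\mathcal A$ has value $a_0\ne0$, then $a^{-1}=(2a_0-a)/a_0^2\in\mathcal A$. Let $a$ be the weight of a closed walk at $1$ that visits $i$. Both $a$ and $aG_k(i,i)$ lie in $\mathcal A$, so $G_k(i,i)\in\mathcal A$ for all $k$. The differentials in $\xi$ are
$$\mathrm dG_1(i,i)=\mathrm dB_{ii},\qquad \mathrm dG_2(i,i)=(A_{ii}+D_{ii})\,\mathrm dB_{ii}+B_{ii}\,\mathrm dD_{ii}.$$
They span all differentials, since $B_{ii}\ne0$. Hence $\mathcal A=\mathcal J$. By strong connectivity, $P_1$ contains an invertible multiple of every seed. So $P_1=\mathcal J^{hp}$, and then $P_i=\mathcal J^{hp}$ for all $i$.

Finally, $G_1=B$ is invertible. Starting from rest, any prescribed $h'$ consecutive values of $z$ therefore result from suitable $h'$ inputs. First produce approximations of these inputs and of zero. Then read the approximate zero for a long time, and read the inputs in order. ∎

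An exactly vanishing $d\times d$ program would require $d^2$ equations, and we have only $d$ parameters. A nilpotent program requires only $d$ equations, and one of its powers vanishes.

**Lemma 8.** *There are five programs whose concatenations include, for arbitrarily small values of $\xi$, a nilpotent program from $r$ to $r$. The same five words have this property at every sufficiently close system (with $D=0$ when $r=1$).*

*Proof.* Put $h=r+1$, so that $hp\ge d+1$. Consider two block-diagonal matrix functions of $\xi$, of size $hp$.

- The first has a positive multiple of the rotation by $\pi/2+\xi_k$ in positions $k,k+1$, for each odd $k\le d$.
- The second has such a block for each even $k\le d$.

All other blocks are positive scalars, and the moduli decrease strictly from block to block.

Use Lemma 7 to approximate their jets by programs $X_1,X_2$ from $h$ to $h$. The eigenvalues are simple, so their pattern persists. For each $k\le d$, exactly one of $X_1,X_2$ has a conjugate pair in positions $k,k+1$, with arguments $\pm\phi_k(\xi)$. The map $\phi=(\phi_1,\dots,\phi_d)$ has an invertible derivative at $0$.

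Let $U$, $M$ and $V$ be programs from $r$ to $h$, from $h$ to $h$, and from $h$ to $r$. Put
$$T_n=VX_1^nMX_2^nU.$$
Let $S_1,S_2$ be eigenvector matrices of $X_1,X_2$, ordered by decreasing modulus, with the positive argument first in each pair. Expand $\operatorname{tr}\wedge^kT_n$ in these bases by the Cauchy–Binet formula. One of $X_1,X_2$ has a unique product of $k$ eigenvalues of largest modulus, and this product is positive. The other has exactly two such products, with arguments $\pm\phi_k$. Hence, uniformly near $\xi=0$,
$$\operatorname{tr}\wedge^kT_n=\varrho_k^n\big(2\operatorname{Re}(c_ke^{\mathrm in\phi_k})+o(1)\big),\qquad1\le k\le d. \tag{7}$$
Here $\varrho_k(\xi)>0$, and $c_k(\xi)$ is the product of the leading $k\times k$ minors of $S_1^{-1}MS_2$ and $S_2^{-1}UVS_1$. Since $k\le d$, each $c_k(0)$ is a nonzero polynomial in the entries of $U(0),M(0),V(0)$. By Lemma 7, we can choose these programs so that every $c_k(0)\ne0$.

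Use $\phi$ as local coordinates. Choose $\phi^{(n)}=\phi(0)+O(1/n)$ such that
$$n\phi^{(n)}_k+\arg c_k(0)\equiv-\pi/2\pmod{2\pi}\quad\text{for all }k.$$
At the point $\phi^{(n)}+y/n$, the expression in parentheses in (7) tends to $2|c_k(0)|\sin y_k$, uniformly for $y\in[-1,1]^d$. For large $n$, it has opposite signs on the faces $y_k=\pm1$. By the Poincaré–Miranda theorem, these $d$ continuous functions have a common zero. There $\xi=O(1/n)$, and all nonleading coefficients of the characteristic polynomial of $T_n$ vanish.

The argument uses only the eigenvalue pattern, the invertibility of $\mathrm d\phi$, and $c_k\ne0$. These conditions are open in the system. ∎

We can now prove Theorem 1. Cover $\mathcal K$ by finitely many neighborhoods from Lemma 8 with $r=2$, and cover $\mathcal K\cap\{D=0\}$ likewise with $r=1$. Let $m_0$ be the largest lag in the finitely many programs involved.

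For any system in $\mathcal K$, an arbitrarily small perturbation gives a program $T$ with lags at most $m_0$ and $T^d=0$. After $T^d$, the last $r$ values of $z$ vanish for every initial state. Under zero lags, (4) keeps $z$ at zero, and $x_t=B^{-1}(z_{t+1}-Az_t)$ vanishes too. Thus $T^d$ followed by $m+1$ zero lags is a reset. It has positive probability under every $q$ that covers $m_0$. ∎

## Appendix B: Proof of Theorem 2

Allow $(\tau,b)\in\mathbb C^{1+p}$. At $\tau=0$ the recursion is $z_{t+1}(i)=b_iz_{t-\Theta_t(i)}(i)$. Tracing it backwards uses independent steps of mean $1+\bar\theta$, where $\bar\theta=\sum_\theta\theta q_\theta$. The law of large numbers gives
$$\lambda_q(0,b)\ge\frac{\log\max_i|b_i|}{1+\bar\theta}. \tag{8}$$
Along $n=2^k$, the terms of (2) form a decreasing sequence of plurisubharmonic functions. So $\lambda_q$ is plurisubharmonic.

We use the following compactness theorem [14, Theorem 4.1.9]. Suppose subharmonic functions on a connected open set are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. That function is at least the pointwise upper limit of the subsequence everywhere, and equals it almost everywhere.

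**Part (a).** Put $\lambda_*=\log\rho(\tau A+\operatorname{diag}(b))$, the exponent for zero lags. Take any sequence of laws with $q_0\to1$. By (8), a subsequence of the $\lambda_q$ converges in $L^1_{\rm loc}$ to a subharmonic function $\ell$. Fixing $n$ in (2), and then letting $n$ grow, shows that $\limsup\lambda_q\le\lambda_*$. Hence $\ell\le\lambda_*$ almost everywhere, and so everywhere. By (8), $\ell=\lambda_*$ on $\{\tau=0\}$.

Let $\mathcal D$ be the set of monic polynomials of degree $p$ having a simple nonzero root of strictly largest modulus. It is open and has full measure. Let $\Psi$ send $(\tau,b)$ to $\tau$ together with the characteristic polynomial of $\tau A+\operatorname{diag}(b)$. The components of $\Psi:\mathbb C^{1+p}\to\mathbb C^{1+p}$ are homogeneous polynomials that vanish together only at the origin. Thus $\Psi$ is a proper holomorphic map, and hence is both open and closed.

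The set $\Omega=\Psi^{-1}(\mathbb C\times\mathcal D)$ has full measure, and $\lambda_*$ is harmonic on it. Each component of $\Omega$ maps onto a component of $\mathbb C\times\mathcal D$, so it meets $\{\tau=0\}$. The maximum principle now gives $\ell=\lambda_*$ on $\Omega$. Therefore $\lambda_q\to\lambda_*$ in $L^1_{\rm loc}(\mathbb C^{1+p})$.

It remains to pass to real parameters. In one variable, convergence of subharmonic functions in $L^1_{\rm loc}(\mathbb C)$ implies convergence in $L^1(I)$ for each bounded real interval $I$. Indeed, write them near $I$ as harmonic functions plus logarithmic potentials of smoothly truncated Riesz measures. The measures converge weakly and the harmonic parts converge uniformly. The potentials converge because $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into $L^1(I)$.

Now suppose $\lambda_q\to\lambda_*$ locally in measure on $\mathbb C^k\times\mathbb R^{1+p-k}$. Any sequence has a subsequence that converges almost everywhere. On almost every complex line in the $k$-th coordinate, this subsequence converges in $L^1_{\rm loc}$, by the compactness theorem. It therefore converges locally in measure on the real axis of that line. Fubini's theorem and dominated convergence give the same statement with $k-1$ in place of $k$. Induction down to $k=0$ proves (a).

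**Part (b).** Use $\ell^1$ norms, and let
$$L=\max_{b\in\mathcal B}\sum_{k\ge1}\|A^{k-1}\operatorname{diag}(b)\|.$$
Suppose $m+1\ge4L$, and put $\sigma=4L/(m+1)$. For uniform $q$,
$$\sum_\theta q_\theta e^{-\sigma\theta}\le\frac{1+1/\sigma}{m+1}\le\frac1{2L}.$$
Since $\Theta_t$ is independent of $(z_s)_{s\le t}$, we have $\mathbb E\|u_t\|=\sum_\theta q_\theta\mathbb E\|z_{t-\theta}\|$. For complex $|\tau|\le1$, induction in (3) gives $\mathbb E\|z_t\|\le Ce^{\sigma t}\|s_0\|$. By Jensen's inequality, $\lambda_q\le\sigma$.

The subharmonic function $f(\tau)=(m+1)\lambda_q(\tau,b)$ is thus at most $4L$ on the closed unit disc. By (8),
$$f(0)\ge c:=\min_{b\in\mathcal B}\log b_1>0.$$
Consider harmonic measure from $0$ in the unit disc slit along $[\delta,1]$. It is absolutely continuous with respect to length, and the mass it gives to the unit circle tends to zero with $\delta$. Choose $\delta$ so that this mass is below $c/(4L)$. If $f\le0$ almost everywhere on $[\delta,1]$, the sub-mean inequality would give $f(0)<c$. This contradiction proves (b). ∎
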